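# A Short Proof of the Ohata–Matsuoka Stability Conditions for Blind Separation of Nonlinear Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ohata and Matsuoka gave spectral conditions under which the desired separator of a convolutive mixture locally minimizes two information-theoretic indices, when the sources need not be linear processes. Their derivation passes through periodic signals, block-circulant matrices, an expansion of the output densities, and a limit in the period. This paper gives a direct proof that needs none of these. A perturbed separator is compared with its own diagonal part, which leaves a scalar estimate and a $2\times2$ matrix at each frequency. We assume continuous spectra, log-densities with continuous and polynomially bounded second derivatives, and a matching moment condition. The conditions are then necessary and sufficient for a local minimum that is nondegenerate in the cross-talk directions, with neighborhoods taken in a weighted norm of the impulse response. A possibly degenerate minimum implies only the nonstrict inequalities, and examples show that this cannot be improved.**

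***Index Terms*—Blind source separation, convolutive mixture, Fisher information, local minimum, stability analysis.**

## I. Introduction

Many algorithms for blind source separation (BSS) descend an index that measures the dependence among the separator's outputs. Such an algorithm is useful only if the desired separator is a local minimum of the index. This question has been studied for instantaneous mixtures [2]–[5] and for convolutive mixtures of linear processes [6].

Ohata and Matsuoka [1] treated convolutive mixtures of general stationary sources. Their main result [1, Theorems 3 and 4] is the criterion

$$c_i>0,\qquad c_ic_j\Phi_i(f)\Phi_j(f)>1\quad\text{for all } i\ne j \text{ and all } f. \tag{1}$$

Here $\Phi_i$ is the power spectrum of the $i$th normalized source. The number $c_i$ is its Fisher information $\eta_i$ for one index and a model-dependent analogue $\kappa_i$ for the other. The proof in [1], which is the only one known to us, computes a Hessian for periodic signals, diagonalizes it, and lets the period grow.

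The present proof rests on one observation. Deleting the off-diagonal entries of a perturbed separator, expressed relative to the desired one, leaves a system that still separates. By definition, that system is no better than the desired separator. Restoring the deleted entries adds a small *independent* noise to each output. It is therefore enough to find the cost of this noise for a single random variable.

We cover both indices and both directions, under the regularity conditions (A1) and (A2) below and in the weighted norm (3). The phrase "locally minimizes" needs one comment. What the argument of [1] characterizes is positive definiteness of the second variation in the off-diagonal directions. We prove that (1) is equivalent to uniform positive definiteness of this form, and also to an actual local minimum with quadratic growth in those directions. If degenerate minima are admitted, the "only if" statement holds with $\ge$ in place of the second $>$ in (1), and it is false with $>$.

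Sections II and III fix the setting. Section IV estimates the indices near the desired separator, and Section V deduces (1). Section VI gives examples on the boundary of (1). Section VII discusses earlier work and variants, and Section VIII concludes the paper.

## II. Mixing Model and Filters

There are $N\ge2$ mutually independent, stationary, zero-mean sources $s_i(\cdot)$. The observation is $\mathbf x(t)=\mathbf A(z)\mathbf s(t)$, and the separator's output is $\mathbf y(t)=\mathbf W(z)\mathbf x(t)$. All filters are real, absolutely summable, and possibly noncausal. The mixing filter and the separators are nonsingular on the unit circle, so their inverses are summable by Wiener's lemma.

For a filter $\mathbf G(z)=\sum_\tau \mathbf G(\tau)z^{-\tau}$, let $\hat{\mathbf G}(f)$ be its value at $z=\exp(2\pi\sqrt{-1}f)$. Integrals in $f$ run over one period. With $\|\cdot\|$ the Frobenius norm, put

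$$\|\mathbf G\|_1\triangleq\sum_\tau\|\mathbf G(\tau)\|,\qquad \|\mathbf G\|_2^2\triangleq\sum_\tau\|\mathbf G(\tau)\|^2=\int\|\hat{\mathbf G}\|^2df, \tag{2}$$

$$\|\mathbf G\|_w\triangleq\sum_\tau(1+|\tau|)\|\mathbf G(\tau)\|. \tag{3}$$

These norms satisfy an inequality of Carlson–Nash type:

$$\|\mathbf G\|_1^3\le16\,\|\mathbf G\|_w\|\mathbf G\|_2^2. \tag{4}$$

Indeed, splitting the sum at $1+|\tau|=n$ gives $\|\mathbf G\|_1\le\sqrt{2n}\,\|\mathbf G\|_2+\|\mathbf G\|_w/n$ for real $n\geq1$. Now take $n=2\|\mathbf G\|_w/\|\mathbf G\|_1$.

## III. The Two Indices and the Desired Separator

Let $H$ denote differential entropy, and let $q_i$ be a model density for the $i$th source. Up to a constant independent of $\mathbf W$, the indices of [1] are

$$I^{(m)}(\mathbf W)=\sum_{i=1}^N F_i(y_i(0))-\int\log|\det\hat{\mathbf W}|\,df, \tag{5}$$

where $F_i(Y)=H[Y]$ for $m=1$ and $F_i(Y)=-E[\log q_i(Y)]$ for $m=2$. The integral is the gain in entropy rate from $\mathbf x(\cdot)$ to $\mathbf y(\cdot)$; see [7] and [1, Sec. III]. We take (5) as the definition.

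Fix $m$. The *desired separator* $\mathbf W^*$ minimizes $I^{(m)}$ among the separators with mutually independent outputs. Its outputs $y_i^*(\cdot)$ are the *normalized sources*. Write

$$\mathbf W=\mathbf G\mathbf W^*,\qquad J(\mathbf G)\triangleq I^{(m)}(\mathbf G\mathbf W^*)-I^{(m)}(\mathbf W^*).$$

Neighborhoods of $\mathbf W^*$, and the limit $\mathbf G\to\mathbf I$, refer to $\|\mathbf G-\mathbf I\|_w$. Diagonal filters preserve independence, so

$$J(\mathbf D)\ge0\quad\text{for every diagonal }\mathbf D\text{ near }\mathbf I. \tag{6}$$

Let $p_i^*$ be the density of $y_i^*(0)$ when $m=1$. Put $\rho_i=-\log p_i^*$ for $m=1$ and $\rho_i=-\log q_i$ for $m=2$. The regularity needed to discard Taylor remainders is left unspecified in [1]. We use the following explicit conditions.

- **(A1)** Each $y_i^*(\cdot)$ has a continuous power spectrum $\Phi_i$.
- **(A2)** Each $\rho_i$ is twice continuously differentiable. For some $k\ge0$ and $C$, we have $|\ddot\rho_i(u)|\le C(1+|u|)^k$ and $E|y_i^*(0)|^{k+3}<\infty$.

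No linearity, ergodicity, or mixing property is assumed. Define

$$c_i\triangleq E[\ddot\rho_i(y_i^*(0))].$$

This is the $\eta_i$ of [1] for $m=1$ and the $\kappa_i$ of [1] for $m=2$. For $m=1$, integration by parts gives $c_i=E[\dot\rho_i(y_i^*(0))^2]>0$. The boundary terms vanish along suitable sequences because $\dot p_i^*=-\dot\rho_ip_i^*$ is integrable.

## IV. Analysis of the Cross-Talk

### A. Splitting of the Output

Write $\mathbf G=\mathbf D+\mathbf B$, where $\mathbf D$ is the diagonal part and $\mathbf B$ is the off-diagonal part, or *cross-talk*. Fix an output $i$ and drop this subscript from $F_i,\rho_i,c_i$. Put

$$S\triangleq y_i^*(0),\qquad X\triangleq(D_{ii}y_i^*)(0),\qquad Z\triangleq\sum_{j\ne i}(B_{ij}y_j^*)(0).$$

The output is $Y=X+Z$. The variable $Z$ has zero mean, is independent of $(S,X)$, and satisfies

$$E[Z^2]=\sum_{j\ne i}\int\Phi_j|\hat B_{ij}|^2df=O(\|\mathbf B\|_2^2). \tag{7}$$

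By Minkowski's inequality, $X\to S$ and $Z=O(\|\mathbf B\|_1)$ in $L^{k+3}$ as $\mathbf G\to\mathbf I$. Hence, by (4),

$$\mu\triangleq E\big[|Z|^3(1+|Z|)^k\big]=O(\|\mathbf B\|_1^3)=o(\|\mathbf B\|_2^2). \tag{8}$$

The following lemma controls our Taylor remainders.

*Lemma 1:* If $\phi$ is continuous and $|\phi(u)|\le C(1+|u|)^k$, then, as $\mathbf G\to\mathbf I$,

$$E\Big[Z^2\max_{0\le\theta\le1}|\phi(X+\theta Z)-\phi(S)|\Big]=o(\|\mathbf B\|_2^2).$$

*Proof:* Let $\delta\downarrow0$ so slowly that $\mu/\delta=o(\|\mathbf B\|_2^2)$, and put $\omega=\max_{|u|\le\delta}|\phi(X+u)-\phi(S)|$. Treating $|Z|\le\delta$ and $|Z|>\delta$ separately, we bound the maximum in the lemma by

$$\omega+2C(1+|S|+|X|)^k(1+|Z|)^k|Z|/\delta.$$

By independence, the expectation is at most $E[\omega]E[Z^2]+O(\mu/\delta)$. Finally, $E[\omega]\to0$, since $\omega$ tends to zero in probability and is uniformly integrable. ■

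### B. Second-Order Estimate

Define

$$\mathbf M_{ij}(f)\triangleq\begin{bmatrix}c_i\Phi_j(f)&1\\1&c_j\Phi_i(f)\end{bmatrix},\qquad \mathbf b_{ij}(f)\triangleq\begin{bmatrix}\hat B_{ij}(f)\\ \overline{\hat B_{ji}(f)}\end{bmatrix},$$

$$Q(\mathbf B)\triangleq\frac12\sum_{i<j}\int\mathbf b_{ij}^\dagger\mathbf M_{ij}\mathbf b_{ij}\,df.$$

*Theorem 1:* Assume (A1) and (A2), and let $m=1$ or $2$. As $\mathbf G\to\mathbf I$,

$$J(\mathbf G)-J(\mathbf D)\ge Q(\mathbf B)+o(\|\mathbf B\|_2^2), \tag{9}$$

and equality holds when $\mathbf D=\mathbf I$.

*Proof:* In Steps 1 and 2 we show, for each output, that

$$F(Y)-F(X)\ge\tfrac12cE[Z^2]+o(\|\mathbf B\|_2^2), \tag{10}$$

with equality when $\mathbf D=\mathbf I$. Step 3 adds the determinant.

*Step 1)* We have $E[Z\dot\rho(X)]=0$ by independence. Taylor's formula and Lemma 1 with $\phi=\ddot\rho$ therefore give

$$E[\rho(Y)]-E[\rho(X)]=\tfrac12cE[Z^2]+o(\|\mathbf B\|_2^2).$$

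This is (10), with equality, for $m=2$.

If $m=1$ and $\mathbf D=\mathbf I$, then $X=S$ and $H[X]=E[\rho(X)]$, while $H[Y]\le E[\rho(Y)]$ by Gibbs' inequality. So the same formula gives the reverse of (10). Only the lower bound for $m=1$ remains.

*Step 2)* Let $m=1$. Finite variance bounds the entropies from above. Also $H[X]>-\infty$ by (6), and $H[Y]\ge H[X]$. Thus $X$ and $Y$ have densities $p_X,p_Y$ and finite entropies.

Let $g(u)=1+u+u^2/2$. Since $g\ge1/2$, the derivative of $\log g(u)-u$, which is $-u^2/(2g(u))$, has modulus at most $u^2$. Hence $\log g(u)\ge u-|u|^3/3$. Take a compactly supported $C^1$ function $\psi$, and put

$$R\triangleq\frac{p_Y(Y)}{p_X(X)}\,g(Z\psi(Y)).$$

Integrating first over $X$ and then over $Z$, we get

$$E[R]\le E\int p_Y(u)\,g(Z\psi(u))\,du=1+\tfrac12E[Z^2]E[\psi(Y)^2].$$

The inequality $E[\log R]\le E[R]-1$ now yields

$$H[Y]-H[X]\ge E[Z\psi(Y)]-\tfrac12E[Z^2]E[\psi(Y)^2]-\tfrac13E|Z\psi(Y)|^3. \tag{11}$$

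Since $E[Z\psi(X)]=0$, the mean value theorem and Lemma 1 with $\phi=\dot\psi$ give

$$E[Z\psi(Y)]=E[\dot\psi(S)]E[Z^2]+o(\|\mathbf B\|_2^2).$$

Moreover, $E[\psi(Y)^2]\to E[\psi(S)^2]$, and the last term of (11) is $O(\mu)$. The right side of (11) is therefore $\frac12c_\psi E[Z^2]+o(\|\mathbf B\|_2^2)$, where

$$c_\psi\triangleq E[2\dot\psi(S)-\psi(S)^2]=c-E\big[(\psi(S)-\dot\rho(S))^2\big].$$

The second equality is an integration by parts. Taking $\psi$ to be a smooth cutoff of $\dot\rho$ makes $c_\psi$ as close to $c$ as we wish. In view of (7), this proves (10).

*Step 3)* The matrix $\mathbf V=\hat{\mathbf D}^{-1}\hat{\mathbf B}$ has zero trace, and $\hat{\mathbf G}\to\mathbf I$ uniformly in $f$. The series for $\log(\mathbf I+\mathbf V)$ gives, uniformly in $f$,

$$\begin{aligned}\log|\det\hat{\mathbf G}|-\log|\det\hat{\mathbf D}|&=-\tfrac12\operatorname{Re}\operatorname{tr}\mathbf V^2+O(\|\mathbf V\|^3)\\&=-\sum_{i<j}\operatorname{Re}(\hat B_{ij}\hat B_{ji})+o(\|\hat{\mathbf B}\|^2).\end{aligned}$$

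Sum (10) over the outputs, insert (7), and subtract the integral of the last display. The result is (9), with equality when $\mathbf D=\mathbf I$. ■

## V. Stability Conditions

We call $\mathbf W^*$ a *nondegenerate local minimum* if, for some $\gamma>0$,

$$J(\mathbf G)\ge\gamma\|\mathbf B\|_2^2\quad\text{throughout a neighborhood of }\mathbf I. \tag{12}$$

An ordinary local minimum is the case $\gamma=0$. Growth is required only in $\mathbf B$, as it must be: rescaling an output does not change $I^{(1)}$.

*Theorem 2:* Assume (A1) and (A2), and let $m=1$ or $2$. The following statements are equivalent.

1. Condition (1) holds.
2. For some $\gamma>0$, $Q(\mathbf B)\ge\gamma\|\mathbf B\|_2^2$ for all off-diagonal $\mathbf B$.
3. $\mathbf W^*$ is a nondegenerate local minimum of $I^{(m)}$.

Moreover, if $\mathbf W^*$ is a local minimum of any kind, then $c_i>0$ and $c_ic_j\Phi_i(f)\Phi_j(f)\ge1$ for all $i\ne j$ and all $f$.

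*Proof:* Let $\lambda$ be the least eigenvalue of $\mathbf M_{ij}(f)$, minimized over $i<j$ and $f$. The minimum is attained by (A1). Since $\Phi_i\ge0$, the diagonal entries and the determinant show that $\lambda>0$ is equivalent to (1). Likewise, $\lambda\ge0$ is equivalent to the nonstrict condition in the last sentence of the theorem.

Clearly $Q(\mathbf B)\ge\frac12\lambda\|\mathbf B\|_2^2$, so statement 1 implies statement 2. By (6) and (9), statement 2 implies statement 3. Both remaining claims follow once we show that (12), with any $\gamma\ge0$, forces $\lambda\ge2\gamma$.

Let $\mathbf B$ be off-diagonal with finitely many taps. Put $\mathbf G=\mathbf I+\varepsilon\mathbf B$ in (12) and let $\varepsilon\to0$. The equality case of Theorem 1 gives $Q(\mathbf B)\ge\gamma\|\mathbf B\|_2^2$.

Now choose $i<j$, $f_0$, and a real unit vector $\mathbf v=[v_1,v_2]^T$ with $\mathbf M_{ij}(f_0)\mathbf v=\lambda\mathbf v$. Take $B_{ij}=v_1a_n$ and $B_{ji}=v_2a_n$, with all other entries zero, where

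$$a_n(z)\triangleq\sum_{|\tau|\le n}\cos(2\pi f_0\tau)z^{-\tau}.$$

Since $\hat a_n$ is real, $\mathbf b_{ij}=\hat a_n\mathbf v$, and we obtain

$$2\gamma\le\frac{\int\hat a_n^2\,\mathbf v^T\mathbf M_{ij}\mathbf v\,df}{\int\hat a_n^2\,df}. \tag{13}$$

Summing geometric series shows that $\hat a_n$ stays bounded outside any neighborhood of $\pm f_0$. On the other hand, $\int\hat a_n^2df=\sum_{|\tau|\le n}\cos^2(2\pi f_0\tau)\to\infty$. As $\mathbf M_{ij}$ is continuous and even, the right side of (13) tends to $\lambda$. ■

The cases $m=1$ and $m=2$ are Theorems 3 and 4 of [1], respectively. In particular, (1) is also equivalent to ordinary local minimality unless $\min_{i\ne j,\,f}c_ic_j\Phi_i(f)\Phi_j(f)$ is exactly one.

## VI. Examples

We show that equality can occur at a minimum. Let $\mathbf A=\mathbf I$, and let the sources be i.i.d. with unit variance. If $\sigma_l(f)$ are the singular values of $\hat{\mathbf G}(f)$, then

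$$K(\mathbf G)\triangleq\tfrac12\big(\|\mathbf G\|_2^2-N\big)-\int\log|\det\hat{\mathbf G}|\,df=\int\sum_l\Big(\frac{\sigma_l^2-1}{2}-\log\sigma_l\Big)df\ge0.$$

For $m=2$, take equiprobable $\pm1$ sources and $q_i(u)\propto\exp(-u^2/2-(u^2-1)^4)$. Then

$$I^{(2)}(\mathbf G)-I^{(2)}(\mathbf I)=K(\mathbf G)+\sum_iE\big[(y_i(0)^2-1)^4\big]\ge0.$$

So $\mathbf W^*=\mathbf I$ is a global minimum, although $\kappa_i=\Phi_i=1$. The minimum is even isolated, because a linear combination of independent signs has constant modulus one only if it is a single term with coefficient $\pm1$.

For $m=1$, take Gaussian sources. Then $I^{(1)}$ is, up to a constant, the mutual information rate of the outputs plus nonnegative terms, and all of these vanish at $\mathbf I$. Again $\mathbf W^*=\mathbf I$ is a global minimum, with $\eta_i=\Phi_i=1$. This second example uses sources that cannot be identified, and we do not classify the boundary cases in general.

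## VII. Discussion

*Relation to earlier work.* The criterion and the definition of the desired separator are due to [1]. Relative coordinates and the pairing of $B_{ij}$ with $B_{ji}$ come from the instantaneous theory [2], [3].

For a fixed $X$ and a scaled $Z$, the entropy expansion behind (10) is the generalized de Bruijn identity [8], [9, Prop. 7]. It was applied to instantaneous separation in [4]. Here $X$ and $Z$ vary together, and we prove the uniform bound that this requires. Inequality (11) is an instance of the variational bound for divergence [10], [11]. The function $\log g$ appears in robust estimation [12], and $\sup_\psi c_\psi=c$ is a form of Huber's description of Fisher information [13].

The simplification comes from comparing $\mathbf G$ with $\mathbf D$ and from working with the spectra from the start. The argument of [1] states without proof that the Hessian splits into diagonal and off-diagonal parts. The diagonal part is only semidefinite, so such a splitting would not by itself give a local minimum. With (6), no derivative in a diagonal direction is taken.

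*Other neighborhoods.* The weight in (3) was used only to obtain (8). Theorem 1 thus holds whenever $\|\mathbf G-\mathbf I\|_1\to0$ and $\mu=o(\|\mathbf B\|_2^2)$. This covers three further cases.

- In a finite-dimensional space of summable perturbations, $\|\mathbf B\|_1=O(\|\mathbf B\|_2)$. So (1) gives a local minimum in every such space, and $J(\mathbf I+\varepsilon\mathbf B)=\varepsilon^2Q(\mathbf B)+o(\varepsilon^2)$ for every summable off-diagonal $\mathbf B$.
- For bounded sources, $\mu=O(\|\mathbf B\|_1)E[Z^2]$.
- If the normalized sources have absolutely summable fourth-order cumulants and finite moments of order $2k+2$, then $E[Z^4]=O(\|\mathbf B\|_2^4)$. Schwarz's inequality then gives $\mu=O(\|\mathbf B\|_1\|\mathbf B\|_2^2)$.

In the last two cases, both theorems hold with $\|\cdot\|_1$ in place of $\|\cdot\|_w$.

*Less smooth densities.* For $m=1$, Step 2 differentiates only the test function $\psi$, which may be any compactly supported $C^1$ approximation of the score in $L^2(p_i^*)$. For the sufficiency of (1), condition (A2) can therefore be replaced by finite third moments and absolutely continuous densities with finite Fisher information $c_i$.

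## VIII. Conclusion

Under (A1) and (A2), the Ohata–Matsuoka conditions characterize nondegenerate local minimality of the desired separator for both indices. The proof needs only the cost of a small independent noise at one output, the second-order term of a determinant, and the least eigenvalue of a $2\times2$ matrix.
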